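# The exact order of the error in the null limit of projection covariance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

If $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ are independent, then $n$ times their squared sample projection covariance tends to a weighted sum of chi-squared variables. We determine how accurate this limit is. Over all pairs of atomless distributions, the largest Kolmogorov distance between the statistic and its limit lies between two absolute multiples of $\min\{1,(pq)^{1/2}/n\}$. No condition on moments, densities or eigenvalues is needed, and standard normal vectors attain this order. For each fixed pair of atomless distributions, the error has exact order $1/n$. Along any sequence of such pairs, in any dimensions, the error vanishes if and only if $n$ times the standard deviation of the limit diverges.

*Some key words:* Berry–Esseen bound; Degenerate $V$-statistic; High dimension; Projection correlation; Spatial rank.

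## 1. INTRODUCTION

Consider $n$ independent observations of a pair $(X,Y)\in\mathbb R^p\times\mathbb R^q$, and the hypothesis

$$H_0:\ X \text{ is independent of } Y.$$

Zhu et al. (2017) test $H_0$ with the projection covariance, whose square averages the coefficient of Hoeffding (1948) over one-dimensional projections. Their Theorem 3(i) gives a weighted chi-squared null limit. It keeps the distribution and the dimensions fixed and gives no rate, although the test is meant for heavy tails and for dimensions that are large relative to $n$.

Later work has taken other directions. Kim et al. (2020) applied projection averaging to further coefficients, and Xu & Zhu (2022) studied robustness and minimax power. Zhang & Zhu (2024) changed the weight function and obtained a high-dimensional normal limit for the modified statistic.

The closest results on accuracy come from the general theory of $U$-statistics. For kernels of order two, Bentkus & Götze (1999) obtained the rate $n^{-1}$ when at least nine eigenvalues are nonzero, with a constant that depends on the eigenvalues. Huang et al. (2023) let such kernels change with the dimension, and obtained $n^{-1/14}$ when a ratio of third to second moments stays bounded. The kernel of the projection covariance has order five. For degenerate kernels of arbitrary order, Liu et al. (2026) obtained $n^{-1/2}$ when at least three eigenvalues are nonzero, with a constant that depends on the kernel and the distribution.

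We show that, under $H_0$ and for atomless marginal distributions, the worst-case error of the limit of Zhu et al. has exact order

$$\min\{1,(pq)^{1/2}/n\}.$$

The rate in $n$ is thus $n^{-1}$ rather than $n^{-1/2}$, the constant is absolute, and the dependence on both dimensions is sharp. The proof has two parts. Inequalities for random triangles take the place of assumptions on eigenvalues and moments. A Fourier argument then shows that the linear and cubic components of the statistic affect its distribution only to second order.

## 2. THE NULL DISTRIBUTION OF PROJECTION COVARIANCE

### 2.1. Motivation

Throughout, $X$ and $Y$ are independent and atomless, $n\ge5$, and $Z_i=(X_i,Y_i)$ are independent copies of $Z=(X,Y)$, whose law is $P$. The letters $c$ and $C$ denote positive constants, which are absolute unless a subscript shows otherwise.

Let $a(x,x';z)\in[0,\pi]$ be the angle between $x-z$ and $x'-z$, taken to be zero if either vector vanishes. Put $a_{klr}=a(X_k,X_l;X_r)$ and $b_{klr}=a(Y_k,Y_l;Y_r)$. Multiplied by $n$, the squared sample projection covariance of Zhu et al. (2017) is

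$$W_n=n^{-4}\sum_{i,j,k,l,r=1}^n a_{klr}(b_{klr}-2b_{kjr}+b_{ijr}).\tag{1}$$

**LEMMA 1** (Escanciano, 2006). *If $\alpha$ is uniform on the unit sphere and $z\notin\{x,x'\}$, then*
$$\pi-a(x,x';z)=2\pi\,\mathrm{pr}(\alpha^{T}x\le\alpha^{T}z,\ \alpha^{T}x'\le\alpha^{T}z).$$

The angles of a triangle sum to $\pi$, so $E(a_{123})=\pi/3$. Let $\bar a(x,x')=E\,a(x,x';X)$, an averaged angular distance of the kind used by Kim et al. (2020), and define

$$h_X(x,x')=E\bar a(x,X)+E\bar a(x',X)-\bar a(x,x')-\pi/3 .$$

By Lemma 1, $\pi-\bar a(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space with $\|\Phi(x)\|^2=\pi$. Hence

$$h_X(x,x')=\langle\Phi(x)-E\Phi(X),\ \Phi(x')-E\Phi(X)\rangle.\tag{2}$$

Let $H_X$ be the integral operator with kernel $h_X$ under the law of $X$, and let $\sigma_X$ be its Hilbert–Schmidt norm. Define $h_Y$, $H_Y$ and $\sigma_Y$ likewise. The operator $H$ with kernel $h(z,z')=h_X(x,x')h_Y(y,y')$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and Hilbert–Schmidt norm $\sigma=\sigma_X\sigma_Y$. With independent standard normal $\zeta_j$, put

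$$Q=\sum_j\lambda_j\zeta_j^2,\qquad D_n=\sup_x|\mathrm{pr}(W_n\le x)-\mathrm{pr}(Q\le x)|.$$

Two things could prevent a uniform bound on $D_n$. The spectrum could be nearly of finite rank, or the angles could fluctuate much more than their averages. The next result limits both. For a set $S$, let $L_0^2(S)$ be the space of square-integrable functions that have mean zero and vanish outside $S$.

**PROPOSITION 1.** *Let $X\in\mathbb R^p$ be atomless and let $K\ge1$ be an integer.*

(i) *The ordered eigenvalues $\gamma_j$ of $H_X$ satisfy $\sum_j\gamma_j=\pi/3$ and $\sum_{j>K}\gamma_j^2\ge c_K/p$.*

(ii) *We have $\sigma_X^2\le\mathrm{var}(a_{123})\le C\sigma_X$.*

(iii) *If $\mathrm{pr}(X\in S)=s>0$, the ordered eigenvalues $\mu_j$ of the compression of $H_X$ to $L^2_0(S)$ satisfy $\sum_{j>K}\mu_j^2\ge c_Ks^4/p$. For every subspace $\mathcal V$ of $L^2$ of dimension at most $K$ and every $r>0$,*
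$$\mathrm{pr}[\mathrm{dist}\{h_X(X,\cdot),\mathcal V\}\le r]\le C_K(r^2p)^{1/4}.$$

In particular, $E(Q)=\pi^2/9$, $\mathrm{var}(Q)=2\sigma^2$ and $c(pq)^{-1/2}\le\sigma\le\pi^2/9$.

### 2.2. Finite-sample properties

We begin with the Hoeffding decomposition of $W_n$. A kernel is called canonical if it integrates to zero in each argument.

**THEOREM 1.** *For independent atomless $X$ and $Y$,*
$$W_n=\frac{\pi^2}{9}\Big(1-\frac1n\Big)\Big(1-\frac4{n^2}\Big)+U+R,\qquad U=\frac1n\sum_{i\ne j}h(Z_i,Z_j).$$
*Here $R=R_1+\cdots+R_5$, and $R_d=\sum_{|I|=d}r_d(Z_I)$ with $r_d$ symmetric and canonical. Moreover,*
$$E(R^2)\le C\sigma/n,\quad |r_1|\le C/n,\quad |r_2|\le C/n^2,\quad |r_d|\le Cn^{1-d}\ \ (d=3,4,5).\tag{3}$$

For a given distribution, the validity of the limit is decided by $n\sigma$.

**THEOREM 2.** *For independent atomless $X$ and $Y$ of any dimensions,*
$$c\min\{1,(n\sigma)^{-1}\}\le D_n\le C(n\sigma)^{-1/11}.$$
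*Thus, if the distributions and dimensions vary with $n$, then $D_n\to0$ if and only if $n\sigma\to\infty$.*

We do not claim that the exponent $1/11$ is sharp. Our main result gives matching bounds in terms of $n$, $p$ and $q$.

**THEOREM 3.** *Let $n\ge5$ and $p,q\ge1$.*

(i) *For all independent atomless $X\in\mathbb R^p$ and $Y\in\mathbb R^q$,*
$$D_n\le C\,(pq)^{1/2}/n .$$

(ii) *For independent standard normal $X\in\mathbb R^p$ and $Y\in\mathbb R^q$,*
$$D_n\ge c\min\{1,(pq)^{1/2}/n\}.$$

The limit therefore holds uniformly over atomless distributions exactly when $pq=o(n^2)$. By Theorems 2 and 3 together, $D_n$ has exact order $1/n$ for every fixed pair of atomless distributions.

The upper bound extends to two variants. The first is $W_n^*$, defined as $\pi^2/9$ plus $n$ times the average of the summand in (1) over distinct indices. The second is the statistic $T_n=W_n/(\pi^2-\hat S_2)$ of Zhu et al., where $\hat S_2=n^{-5}\sum a_{klr}b_{ijr}$.

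**COROLLARY 1.** *For independent atomless $X$ and $Y$, Theorem 3(i) holds with $W_n^*$ in place of $W_n$. For every $x_0>0$,*
$$\sup_{|x|\le x_0}|\mathrm{pr}(T_n\le x)-\mathrm{pr}\{9Q/(8\pi^2)\le x\}|\le C_{x_0}(pq)^{1/2}/n .$$

For atomless distributions, the weights in the limit of $T_n$ therefore sum to $1/8$, not to one as stated by Zhu et al. This does not affect their permutation test.

Our results concern only the null hypothesis, and the constants are far from optimized. The lower bounds come from the bias in Theorem 1. We leave open whether a recentred statistic has a smaller worst-case error.

## 3. EXAMPLES

*Example 1.* If $p=q=1$, then $W_n^*-\pi^2/9$ is $4\pi^2n$ times the statistic of Hoeffding (1948), and the weights are $4/(\pi^2i^2j^2)$ for $i,j\ge1$. Corollary 1 gives the rate $1/n$ for its null distribution.

*Example 2.* For a standard normal vector, $\sigma_X$ has order $p^{-1/2}$; see the proof of Theorem 3(ii). If both vectors are standard normal and $p=q$, the error has exact order $\min(1,p/n)$.

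*Example 3.* Let $X$ be spherical multivariate Cauchy. As $p\to\infty$, the random radii make $a_{123}$ converge to a nondegenerate law, so Proposition 1 gives $\inf_p\sigma_X>0$. If $Y$ is also spherical Cauchy, then $D_n\to0$ however fast the dimensions grow. If $Y$ is standard normal, then $D_n\to0$ if and only if $q=o(n^2)$, whatever $p$ is.

## APPENDIX

### Notation

Norms of functions and random variables are $L^2$ norms unless marked otherwise. Write $h_z=h(z,\cdot)$. By (2), $h$ is an inner product of bounded centred features. Hence, for every $z$,

$$|h|\le C,\qquad \|h_z\|^2\le C\lambda_1\le C\sigma,\qquad E\|h_Z\|^2=\sigma^2.\tag{A1}$$

We write $\Pi_d$ for the orthogonal projection onto the Hoeffding components of order $d$, and $\Pi_{\le d}=\Pi_0+\cdots+\Pi_d$.

### Proof of Proposition 1

(i) By Lemma 1, $a(x,x';z)/\pi$ is the probability that $\alpha^Tz$ lies between $\alpha^Tx$ and $\alpha^Tx'$. For almost every $\alpha$, the distribution function $F_\alpha$ of $\alpha^TX$ is continuous, because $\mathrm{pr}(\alpha^TX_1=\alpha^TX_2)=0$. Thus $h_X$ is the average over $\alpha$ of the doubly centred kernels $-\pi|F_\alpha(\alpha^Tx)-F_\alpha(\alpha^Tx')|$. Each has eigenvalues $2/(\pi j^2)$, with eigenfunctions $\cos(\pi jF_\alpha)$. The trace of $H_X$ is therefore $\pi/3$. Since the sum of the $K$ largest eigenvalues is a convex function of the operator,

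$$\sum_{j>K}\gamma_j\ge \frac{2}{\pi(K+1)}.\tag{A2}$$

Let $\psi(x)=E\{(x-X)/\|x-X\|\}$ be the spatial rank (Möttönen & Oja, 1995), so that $E\psi(X)=0$. Put $u_{ij}=(X_i-X_j)/\|X_i-X_j\|$. The power series of $\arcsin$ has nonnegative coefficients, so for $f$ of mean zero,

$$\langle f,H_Xf\rangle=E\{f(X_1)f(X_2)\arcsin(u_{13}^Tu_{23})\}\ge E\|E\{f(X_1)u_{13}\mid X_3\}\|^2\ge\|E f(X)\psi(X)\|^2 .$$

So $H_X$ dominates the operator with kernel $\psi(x)^T\psi(x')$, which has rank at most $p$. Put $\tau_K^2=\sum_{j>K}\gamma_j^2$. Compress both operators to the complement of the first $K$ eigenfunctions $e_j$ of $H_X$. The smaller one then has trace

$$E\Big\|\psi(X)-\sum_{j\le K}e_j(X)E\{e_j(X)\psi(X)\}\Big\|^2\le\sum_{K<j\le K+p}\gamma_j\le p^{1/2}\tau_K .$$

Hence the mean squared distance from $\psi(X)$ to some subspace of dimension at most $K$ is at most $p^{1/2}\tau_K$. Partition the unit ball of that subspace into $M=M(K,r)$ cells of diameter at most $r$. Let $X'$ be a conditionally independent copy of $X$ given the cell containing the projection of $\psi(X)$. Then

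$$E\|\psi(X)-\psi(X')\|^2\le r^2+4p^{1/2}\tau_K .$$

The cosines of the angles of a triangle sum to at least one. Taking the inner product with $(x-x')/\|x-x'\|$ therefore gives

$$\|\psi(x)-\psi(x')\|\ge E\{1-\cos a(x,x';X)\}\ge c\,\bar a(x,x')^2 .$$

On the complement of the functions that depend only on the cell, $H_X$ has trace $Eh_X(X,X)-Eh_X(X,X')=E\bar a(X,X')$. This trace is at least $\sum_{j>M}\gamma_j$. With (A2),

$$\frac{2}{\pi(K+1)}\le M^{1/2}\tau_K+C(r^2+4p^{1/2}\tau_K)^{1/4}.$$

Choosing $r$ small in terms of $K$ yields $p^{1/2}\tau_K\ge c_K$.

(ii) The first inequality holds because $-h_X$ is a Hoeffding component of $a_{123}$. By (2), $\mathrm{var}\langle\Phi(X),E\Phi(X)\rangle\le\pi\gamma_1$, so

$$\bar v:=\mathrm{var}\{\bar a(X_1,X_2)\}\le\sigma_X^2+2\pi\gamma_1\le C\sigma_X.$$

It suffices to prove that $v:=\mathrm{var}(a_{123})\le C\bar v$.

For the triangle $X_1X_2X_3$, let $\Delta$ be the range of the angles and $\ell$ the range of the logarithms of the side lengths. Then $v\le E(\Delta^2)\le Cv$. Also $c\Delta\le\min(1,\ell)\le C\Delta$. This follows from the sine rule if $\Delta\le\pi/6$; otherwise the cosine rule shows that $\ell\ge c$.

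Give each side a score $\varphi_{ij}$, by the same rule for every side, such that a longer side never has a smaller score. Let $\Delta_\varphi$ be the range of the three scores. Write $A_1,A_2,A_3$ for the angles and $\varphi_1,\varphi_2,\varphi_3$ for the scores of the opposite sides. These triples are similarly ordered. Exchangeability and the angle sum give

$$\bar v^{1/2}\|\varphi_{12}\|\ge E\{(a_{123}-\pi/3)\varphi_{12}\}=\tfrac19E\sum_{i<j}(A_i-A_j)(\varphi_i-\varphi_j)\ge\tfrac19E(\Delta\Delta_\varphi).\tag{A3}$$

We also use the following standard fact. If one score falls in a given set with probability $s$, then all three do so with probability at most $s^{3/2}$. Indeed, the trace of the cube of an operator is at most the cube of its Hilbert–Schmidt norm.

Put $l_{ij}=\log\|X_i-X_j\|$. Passing through $l_{13}$ shows that $E\min(1,|l_{12}-l_{34}|)^2\le Cv$. So for some constant $l$, the truncation $\varphi_{ij}$ of $l_{ij}-l$ to $[-1,1]$ satisfies $\|\varphi_{12}\|^2\le Cv$. If some side has $|\varphi_{ij}|\le1/2$, then $\Delta_\varphi\ge\min(1/2,\ell)\ge c\Delta$. The remaining event has probability at most $Cv^{3/2}$. Thus (A3) gives $cv-Cv^{3/2}\le C(\bar vv)^{1/2}$. This proves the claim when $v$ is below some absolute $v_0>0$.

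If $v\ge v_0$, let $\varphi_{ij}$ be the probability integral transform of $l_{ij}$, with ties broken by independent randomization. It is uniform on $[0,1]$, so $\mathrm{pr}(\Delta_\varphi\le1/M)\le M(2/M)^{3/2}$ for integers $M\ge2$. Hence

$$E(\Delta\Delta_\varphi)\ge M^{-1}(v_0/\pi-3\pi M^{-1/2}).$$

For large $M$, (A3) gives $\bar v\ge c$, which suffices because $v\le\pi^2$.

(iii) For $f\in L_0^2(S)$, the quantity $-E\{f(X_1)f(X_2)a(X_1,X_2;z)\}$ is nonnegative for each $z$. Discarding $z\notin S$ and rescaling shows that $\mu_j$ is at least $s^2$ times the $j$th eigenvalue for the conditional law of $X$ given $S$. That law is atomless, so (i) gives the first claim.

Now take $S=\{x:\mathrm{dist}(h_X(x,\cdot),\mathcal V)\le r\}$. The compression is within Hilbert–Schmidt distance $r$ of an operator of rank at most $K$. Hence $c_Ks^4/p\le r^2$. ∎

### Proof of Theorem 1

Let $\iota_{klr}$ indicate that $k,l,r$ are distinct. Write $a_{klr}=\pi\iota_{klr}/3+a^\circ_{klr}$, and likewise for $b$. In (1), the terms that contain $a^\circ$ but not $b^\circ$ form a sum $\sum c_{klr}a^\circ_{klr}$ with the same coefficient for all distinct triples. This vanishes almost surely by the angle sum, as do the corresponding terms in $b^\circ$. With $u=1-1/n$ and $w=1-2/n$, the constant term is

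$$(\pi^2/9)\,n(uw-2uw^2+u^2w^2)=(\pi^2/9)(1-1/n)(1-4/n^2).$$

What remains is $n^{-4}\sum a^\circ_{klr}(b^\circ_{klr}-2b^\circ_{kjr}+b^\circ_{ijr})$. Each summand is bounded and has mean zero. Its second moment is at most $C\sigma$, by independence and Proposition 1(ii).

Group the summands by the pattern of coincidences among the indices. A pattern with $s$ distinct indices contributes a Hoeffding component of order $d$ whose kernel is bounded by $Cn^{s-4-d}$ and whose variance is at most $C\sigma n^{2s-8-d}$. These bounds agree with (3) unless $s=5$ and $d\le2$.

For $s=5$, the summand may be replaced by

$$\tfrac14(a_{125}-a_{145}-a_{325}+a_{345})(b_{125}-b_{145}-b_{325}+b_{345}).$$

Its conditional expectation given a set of observations vanishes unless that set meets both $\{1,3\}$ and $\{2,4\}$. For each of the four pairs that do, it equals $h/4$. So the component of order one is zero, and that of order two is $n^{-3}(n-2)(n-3)(n-4)U$. Its difference from $U$ satisfies (3). ∎

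We record two fourth-moment bounds. For $J\subset\{1,\dots,n\}$, let $R^J$ be the sum of the terms $r_d(Z_I)$ of $R$ with $|I\cap J|\ge2$. Then

$$\|R\|_4^2\le C(\sigma/n+n^{-2}),\qquad \|R^J\|_4^2\le C(|J|^2\sigma+|J|)/n^3.\tag{A4}$$

To see this, take canonical terms $g_I$ with $1\le|I|\le5$, and symmetrize each variable against an independent copy to obtain $\tilde g_I$. Jensen's inequality and the equivalence of the second and fourth moments of a Rademacher polynomial of bounded degree give $E(\sum g_I)^4\le CE(\sum\tilde g_I^2)^2$. Separating disjoint from intersecting pairs of index sets yields

$$\Big\|\sum g_I\Big\|_4^2\le C\Big(\sum_I\|g_I\|^2+\max_i\sum_{I\ni i}\|g_I\|_\infty^2\Big).$$

Now use (3). Among index sets of a given size, at most a fraction $C|J|^2/n^2$ occur in $R^J$, and at most $C|J|n^{d-2}$ of those of size $d$ contain a given index.

### Characteristic functions at low frequencies

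For $t>0$, define

$$\theta=t/n,\qquad \eta^2=(t+t^2\sigma)/n,\qquad N=\sum_j\frac{t^2\lambda_j^2}{1+4t^2\lambda_j^2}\le t^2\sigma^2 .$$

Let $F=e^{itU}$, $f_0(t)=E(F)$, $f(t)=Ee^{it(U+R)}$ and $g(t)=Ee^{it(Q-EQ)}$. Then

$$|g(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}\le\min\{e^{-N},(t\sigma)^{-1/2}\}.\tag{A5}$$

By the smoothing inequality of Prawitz (1972), two laws with finite means and characteristic functions $\phi_1,\phi_2$ are at Kolmogorov distance at most $C\int_0^T|\phi_1-\phi_2|\,dt/t+CT^{-1}\int_0^T|\phi_2|\,dt$. The bias $\delta_n=E(Q)-E(W_n)$ lies in $[1/n,2/n]$. Hence, for $0<T\le n$,

$$D_n\le C\int_0^T|f-g|\frac{dt}t+\frac CT\int_0^T|g|\,dt.\tag{A6}$$

Following the method of Tikhomirov (1980), we derive an approximate differential equation for $f_0$.

**LEMMA A1.** *Suppose that $\eta\le1$ and $\rho\ge\max(\|\Pi_{\le500}F\|,\ \eta^{21}t\sigma)$. Then*

(a) $\|\Pi_1F\|+\|\Pi_3F\|\le C\eta\rho(1+N^{1/2})$,

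(b) $t\,|f_0'-f_0\,g'/g|\le C\eta^2\rho(N^{1/2}+N)$,

(c) $|f-f_0|\le C\eta^2\rho(1+N^{1/2})+C\eta^3$.

*Proof. Step 1: removing one observation.* Write $F=\tilde Fe^{i\xi}$, where $\xi=2\theta\sum_{j\ge2}h(Z_1,Z_j)$ and $\tilde F$ does not involve $Z_1$. Put $\mathcal E=(e^{i\xi}-1-i\xi)\tilde F$. Let $E_1$ integrate out $Z_1$, and let $\tilde\Pi_d$ be the Hoeffding projection in $Z_2,\dots,Z_n$ with $Z_1$ held fixed.

Given $Z_1$, the variable $\xi$ is a sum of independent centred terms $\xi_j$. By (A1), they are bounded by $C\theta$ and have total variance at most $C\eta^2$. Multiplication by $\xi$ sends a component $\sum_{|I|=d}G_I$ to components of orders $d+1$, $d$ and $d-1$:

- The first map has terms $\sum_{j\in I}\xi_jG_{I\setminus j}$, so its norm is at most $C_d\eta$.
- The second has as terms the canonical parts of $\sum_{j\in I}\xi_jG_I$, so its norm is at most $C_d\theta\le C_d\eta^2$.
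- The third is the adjoint of a map of the first kind.

By duality, for every $G$,

$$\|\tilde\Pi_{\le d}(\xi G)\|\le C_d\eta\|\tilde\Pi_{\le d+1}G\|.\tag{A7}$$

We have $\|\xi\|\le2t\sigma n^{-1/2}$. Rosenthal's inequality, applied given $Z_1$, yields

$$\|\xi^{24}\|\le C\eta^{23}\|\xi\|\le C\eta^2\rho n^{-1/2}.$$

Furthermore,

$$F-E_1F=i\xi\tilde F+\mathcal E-E_1\mathcal E,\qquad \|\tilde\Pi_d(F-E_1F)\|^2=\frac{d+1}{n}\|\Pi_{d+1}F\|^2,\tag{A8}$$

where the second identity uses the symmetry of $F$.

Put $e_d=\|\tilde\Pi_{\le d}(\xi\tilde F)\|$, and expand $e^{i\xi}$ through degree 23. By (A7) and (A8),

$$e_d\le C\rho n^{-1/2}+C\eta e_{d+22}\qquad(d<500).$$

Apply this 21 times starting from $d=25$, and bound the last term using $e_d\le\|\xi\|$. This gives $e_{25}\le C\rho n^{-1/2}$. Consequently,

$$\|\tilde\Pi_{\le3}\mathcal E\|\le C\eta\rho n^{-1/2},\qquad \|\tilde\Pi_{\le3}(\mathcal E+\xi^2\tilde F/2)\|\le C\eta^2\rho n^{-1/2}.\tag{A9}$$

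Since $E_1F=\tilde F+E_1\mathcal E$, we also have $\|\Pi_d\tilde F\|\le\|\Pi_dF\|+C\eta\rho n^{-1/2}$ for $d\le3$.

*Step 2: an identity.* Let $A=(1-2itH)^{-1}$, and let $w$ be a canonical kernel of order $d\le3$. Put $v=Aw$ and $u=2itHv=v-w$, with the operators acting on the first argument. Then $\|v\|\le\|w\|$ and $\|u\|\le C\min(1,t)\|w\|$. The formula

$$u(z,\cdot)=2it\int (Ah_z)(z_1)\,w(z_1,\cdot)\,dP(z_1)$$

defines $u$ for every value of its first argument.

Abbreviate $u_j=u(Z_j,Z_2,\dots,Z_d)$, and evaluate $v$ and $w$ at $(Z_1,\dots,Z_d)$. We have $E(v\tilde F)=0$, $E_1(iv\xi)=n^{-1}\sum_{j\ge2}u_j$ and $E(u_1F)=E(u_nF)$. Therefore

$$E(wF)=E(v\mathcal E)-E\{u_n(\mathcal E+d\tilde F/n)\}+\frac1n\sum_{j=2}^dE(u_j\tilde F).\tag{A10}$$

To bound these terms, suppose that $G$ is symmetric in $Z_2,\dots,Z_n$, and that $\phi$ depends on $Z_1$ and on $k\le3$ other variables in which it is canonical. Then

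$$|E(\phi G)|\le Cn^{-k/2}\|\phi\|\,\|\tilde\Pi_kG\|.$$

With (A9), the first two terms on the right of (A10) are at most

$$Cn^{-(d-1)/2}\|v\|\,\|\tilde\Pi_{d-1}\mathcal E\|\quad\text{and}\quad Cn^{-d/2}\|u\|\rho(\eta n^{-1/2}+n^{-1}).\tag{A11}$$

*Step 3: proof of (a).* Both quantities in (A11) are at most $Cn^{-d/2}\eta\rho\|w\|$. Also $\|\Pi_dF\|\le n^{d/2}\sup_{\|w\|=1}|E(wF)|$. Taking $d=1$ gives $\|\Pi_1F\|\le C\eta\rho$.

For $d=3$, the function $u_2=u(Z_2,Z_2,Z_3)$ is centred in $Z_3$, and

$$|u_2|\le2t\|Ah_{Z_2}\|\,\|w(\cdot,Z_2,Z_3)\|.$$

By (A1), its norm is at most $Cn^{1/2}\eta\|w\|$. Since $t^2E\|Ah_Z\|^2=N$, its mean over $Z_2$ has norm at most $2N^{1/2}\|w\|$. Hence

$$|E(u_2\tilde F)|\le Cn^{-1/2}\|w\|\big(\eta\|\Pi_2\tilde F\|+N^{1/2}\|\Pi_1\tilde F\|\big)\le Cn^{-1/2}\eta\rho(1+N^{1/2})\|w\|.$$

The same holds for $u_3$, and (a) follows.

*Step 4: proof of (b).* By (a), (A8) and (A9), the components of $\xi\tilde F$ of orders zero and two have norm at most $C\eta\rho(1+N^{1/2})n^{-1/2}$. Its component of order one has norm at most $C\rho n^{-1/2}$. Multiply by $\xi$, recalling that the order-preserving map has norm at most $C\eta^2$. The second bound in (A9) then gives

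$$\|\tilde\Pi_1\mathcal E\|\le C\eta^2\rho(1+N^{1/2})n^{-1/2}.$$

Take $d=2$ and $w=th$, so that $tf_0'=i(n-1)E(wF)$. Here $\|v\|=N^{1/2}$ and $\|u\|\le2t\sigma N^{1/2}$. Both quantities in (A11) are therefore at most $Cn^{-1}\eta^2\rho(N^{1/2}+N)$.

The remaining function $u_2=u(Z_2,Z_2)$ satisfies $\|u_2\|\le C\eta(nN)^{1/2}$ and $|E(u_2)|\le2t\sigma N^{1/2}$. Its mean is given by

$$iE(u_2)=-2t^2\sum_j\frac{\lambda_j^2}{1-2it\lambda_j}=\frac{tg'}{g}.$$

Since $\|\Pi_1\tilde F\|\le C\eta\rho$ and $|E\tilde F-f_0|\le C\eta\rho n^{-1/2}$,

$$|E(u_2\tilde F)-f_0E(u_2)|\le C\eta^2\rho N^{1/2}.$$

Replacing $(n-1)/n$ by one causes an error of the same size. This proves (b).

*Step 5: proof of (c).* By (A4), $t\|R\|_4\le C\eta$. By (3), $\|R_2+R_4+R_5\|\le C/n$. Since $R^2$ has order at most ten, expanding $e^{itR}$ gives

$$|f-f_0|\le t\|R\|(\|\Pi_1F\|+\|\Pi_3F\|)+C\theta\rho+t^2\|R\|_4^2\,\rho+t^3\|R\|_4^3 .$$

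Now apply (a). ∎

Suppose that the hypotheses hold throughout $(0,t]$, with $\rho$ depending on the frequency. Integrating $(f_0/g)'$ gives

$$|f_0(t)-g(t)|\le C\int_0^t\Big|\frac{g(t)}{g(s)}\Big|\,\eta(s)^2\rho(s)\{N(s)^{1/2}+N(s)\}\frac{ds}s.\tag{A12}$$

Here $|g(t)/g(s)|\le1$ and $\int_0^t\eta(s)^2\,ds/s\le\eta(t)^2$.

### Proof of Theorem 2

For the upper bound we may assume that $n\sigma$ is large. Put $y=t\sigma$, so that $\eta^2=y(1+y)/(n\sigma)$. Take $T=(n\sigma)^{2/11}/\sigma$ and $\rho=1+y$. Lemma A1 and (A12) give

$$|f-g|\le Cy(1+y)^4/(n\sigma)\qquad(t\le T).$$

By (A5), both terms in (A6) are at most $C(n\sigma)^{-1/11}$.

For the lower bound, take $T=c_1\min(n,1/\sigma)$ with $c_1$ small, and let $t\le T$. Then $\eta^2\le2\theta\le1$, and we may take $\rho=1$. By (A12), $|f_0-g|\le C\theta y$. By Lemma A1(a), (3) and $\|F-1\|\le Cy$,

$$|f-f_0|\le t\|R\|(\|\Pi_1F\|+\|\Pi_3F\|)+C\theta\|F-1\|+t^2\|R\|^2\le C\theta y^{1/2}.$$

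Since $|g-1|\le y^2$ and $1\le n\delta_n\le2$, it follows that

$$\frac{e^{-it\delta_n}f(t)-g(t)}{-it}=\delta_n\{1+O(c_1^{1/2})\}.$$

The left side is the Fourier transform of $x\mapsto\mathrm{pr}(W_n-EQ\le x)-\mathrm{pr}(Q-EQ\le x)$. For small absolute $c_1$, its real part is at least $\delta_n/2$ on $[-T,T]$. Average this difference of distribution functions against the density with characteristic function $(1-|t|/T)_+$. The result is $D_n\ge T\delta_n/(4\pi)$. ∎

### Characteristic functions at high frequencies

With independent copies $Z_j'$, define

$$V_d=2\theta\sum_{j=1}^d(h_{Z_j}-h_{Z_j'}),\qquad \beta(m,d)=E\Big|\int e^{iV_d}\,dP\Big|^{2m}.$$

Writing the power as an integral over $2m$ variables shows that $\beta(m,d)=\beta(d,m)$. Hence $\beta$ is nonincreasing in both arguments.

The next lemma combines the symmetrization of Götze (1979) and Bentkus & Götze (1999) with a division into blocks, a device also used by Liu et al. (2026).

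**LEMMA A2.** *Let $|J|\ge2(d+1)m$. For arbitrary real measurable functions $l_j$, put*
$$G=\exp\Big\{i\theta\sum_{j,k\in J,\ j\ne k}h(Z_j,Z_k)+i\sum_{j\in J}l_j(Z_j)\Big\}.$$
*Then $\|\Pi_{\le d}G\|\le(d+1)^{1/2}\beta(m,m)^{1/4}$.*

*Proof.* Choose $d+1$ disjoint blocks $B\subset J$ of size $2m$. Every set of at most $d$ indices misses one of them, so

$$\|\Pi_{\le d}G\|^2\le\sum_B\|E(G\mid Z_j,\ j\notin B)\|^2.$$

Split $B$ into halves and apply the Cauchy–Schwarz inequality once in each half. This removes all factors that involve only one half and leaves $|E(G\mid Z_j,\ j\notin B)|^4\le\beta(m,m)$. ∎

From now on, put

$$\nu=(pq)^{1/2},\qquad\varepsilon=\nu/n,\qquad L=\varepsilon^{-1/2000}.$$

**LEMMA A3.** *Let $\varepsilon$ and $\theta$ be below sufficiently small absolute constants, and let $m\le n$ and $t\sigma\le\varepsilon^{-2}$. Suppose that $P(S)\ge1/4$ and $m\theta^2\|h_z\|^2\le C/L$ for all $z\in S$. If $\mu_j$ are the eigenvalues of the compression of $H$ to $L_0^2(S)$, then*
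$$\beta(m,m)\le\prod_j(1+m^2\theta^2\mu_j^2/4)^{-1/2}+C\varepsilon^{20}.$$

*Proof.* Let $\mathcal P$ be the projection onto $L_0^2(S)$. For real $V$, put $\omega(V)=\int_SV^2I(|V|>1)\,dP$. Since $1-\cos x\ge x^2/4$ for $|x|\le2$,

$$1-\Big|\int e^{iV}dP\Big|^2\ge\iint_{S\times S}[1-\cos\{V(z)-V(z')\}]\,dP\,dP\ge\|\mathcal PV\|^2/8-2\omega(V).$$

The function $\min(1,e^x)$ is 1-Lipschitz, so

$$\Big|\int e^{iV}dP\Big|^{2m}\le\exp(-m\|\mathcal PV\|^2/8)+2m\,\omega(V).\tag{A13}$$

We apply this to $V_m$ and to the Gaussian function $\tilde V=\theta m^{1/2}\sum_j\zeta_jHe_j$, where $(e_j)$ is an orthonormal eigenbasis of the compression. In both cases $EV(z)^2\le8m\theta^2\|h_z\|^2$.

Let $\gamma=25\log(1/\varepsilon)$. The variable $V(z)$ is either centred Gaussian or a sum of independent symmetric terms bounded by $C\theta$. For small $\theta$ and $\varepsilon$, therefore,

$$E\cosh\{\gamma V(z)\}\le\exp\{\gamma^2e^{C\theta\gamma}EV(z)^2\}\le\exp\{L\,EV(z)^2\}.$$

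On $S$ the last exponent is bounded, so $E\cosh\{\gamma V(z)\}-1\le CLm\theta^2\|h_z\|^2$. Also $x^2I(|x|>1)\le Ce^{-\gamma}(\cosh\gamma x-1)$. Hence

$$mE\omega(V)\le C\varepsilon^{25}L(m\theta\sigma)^2\le C\varepsilon^{20}.$$

Writing $\exp(-m\|\mathcal PV_m\|^2/8)$ as a Gaussian characteristic function gives

$$E\exp(-m\|\mathcal PV_m\|^2/8)=E\Big|\int e^{i\tilde V}dP\Big|^{2m}.$$

Two applications of (A13) now show that $\beta(m,m)\le E\exp(-m\|\mathcal P\tilde V\|^2/8)+C\varepsilon^{20}$. Finally, $\|\mathcal P\tilde V\|^2=m\theta^2\sum_j\mu_j^2\zeta_j^2$, which gives the stated product. ∎

### Proof of Theorem 3

We first prove (ii). For standard normal $X$, the variable $\log\|X_1-X_2\|$ has variance at most $C/p$. In the notation of the proof of Proposition 1(ii),

$$\sigma_X^2\le E(\Delta^2)\le CE(\ell^2)\le C/p.$$

Thus $\sigma\le C/\nu$, and Theorem 2 applies.

For (i), we may assume that $\varepsilon$ is smaller than any given absolute constant. We choose absolute constants in this order: $K\ge40000$ large, then $c_2>0$ small, then the bound on $\varepsilon$. Define

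$$\tau=(\sigma/\nu)^{1/2},\qquad\kappa=\sigma/\tau=(\sigma\nu)^{1/2}\ge c,\qquad x=t\tau .$$

Then $\theta=\varepsilon x/\kappa$ and $\eta^2\le C\varepsilon x(1+x)$.

The $\lambda_j$ are the products of the eigenvalues of $H_X$ and $H_Y$, and the $K$ largest can be taken to involve only the first $K$ of each. Proposition 1(i) therefore gives

$$\sum_{j>K}\lambda_j^2\ge c\max(\sigma_X^2/q,\ \sigma_Y^2/p)\ge c\tau^2.\tag{A14}$$

For $y_1\ge y_2\ge\cdots\ge0$, keeping the terms of degree $K$ in the product shows that

$$\prod_j(1+y_j)\ge\Big(\sum_{j>K}y_j\Big)^K\Big/K!.\tag{A15}$$

In particular, $|g|\le C(1+x)^{-K/2}$.

Apply (A6) with

$$T=\min\{(\varepsilon^2\sigma)^{-1},\ c_2(\varepsilon\tau\kappa^{1/4})^{-1}\}.$$

For $t\le T$, we have $t\sigma\le\varepsilon^{-2}$, and $\theta\le c_2\kappa^{-5/4}$ is as small as we need. Besides $|g|\le(t\sigma)^{-1/2}$, taking a geometric mean gives $|g|\le C(\kappa x)^{-1/4}(1+x)^{-2}$. Hence

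$$\frac1T\int_0^T|g|\,dt\le C\min\{(T\sigma)^{-1/2},\ (T\tau\kappa^{1/4})^{-1}\}\le C\varepsilon .$$

It remains to bound the first integral in (A6).

*The range $x\le L^2$.* Take $m=\lfloor n/1002\rfloor$, and let $S$ be the whole space. By (A1), $m\theta^2\|h_z\|^2\le C\varepsilon x^2\le C/L$. Lemmas A2 and A3, with Bernoulli's inequality, give

$$\|\Pi_{\le500}F\|\le\rho:=C(|g|^{2c_0}+\varepsilon^5),$$

where $c_0\in(0,1)$ is absolute and does not depend on $K$. We take $K\ge6/c_0$.

Since $\eta\le\varepsilon^{1/3}$, we have $\eta^{21}t\sigma\le\varepsilon^5$, so Lemma A1 applies. By (A5) and $N\le\varepsilon^{-4}$, we have $\rho(1+N)\le C(|g|^{c_0}+\varepsilon)$. Also $|g(t)/g(s)|\,|g(s)|^{c_0}\le|g(t)|^{c_0}$ for $s\le t$. Thus (A12) and Lemma A1(c) yield

$$|f-g|\le C\varepsilon x(1+x)\{(1+x)^{-3}+\varepsilon^{1/3}\}.$$

This range contributes at most $C\varepsilon$ to (A6).

*The range $x>L^2$.* Here $|g|\le CL^{-K}\le C\varepsilon^{20}$, and the integral of $dt/t$ is at most $C\log(1/\varepsilon)$. It therefore suffices to show that $|f|\le C\varepsilon^{5/4}$. We shall find an integer $m$ such that

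$$22m\le n,\qquad m\sigma\ge c,\qquad\theta m\tau\le CL^{165},\qquad\beta(m,m)\le C\varepsilon^{20}.\tag{A16}$$

Given such an $m$, take $|J|=22m$. By (A4),

$$\|tR^J\|_4^2\le C\varepsilon(\theta m\tau)^2\le C\varepsilon L^{330}.$$

Condition on the observations outside $J$. Up to a constant of modulus one, $e^{it(U+R-R^J)}$ then has the form in Lemma A2. The Taylor polynomial $1+itR^J-(tR^J)^2/2$ has order at most ten. Hence

$$|f|\le C\beta(m,m)^{1/4}(1+\|tR^J\|_4^2)+\|tR^J\|_4^3\le C(\varepsilon^5+\varepsilon^{3/2}L^{495})\le C\varepsilon^{5/4}.$$

We verify (A16) in three cases.

*Case 1: $x\le\varepsilon^{-1}L^{-2}$.* Take $m=\lceil L/(\theta\tau)\rceil=\lceil nL/x\rceil$. The first three conditions hold, and $m\theta^2\sigma\le2L\varepsilon x\le2/L$. Apply Lemma A3 on the whole space. By (A14) and (A15),

$$\beta(m,m)\le CL^{-K}+C\varepsilon^{20}\le C\varepsilon^{20}.$$

Outside Case 1, we have $\varepsilon^{-1}L^{-2}<x\le\varepsilon^{-1}\kappa^{-1/4}$. This forces $\kappa\le L^8$ and $\theta\ge L^{-10}$.

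*Case 2: $x>\varepsilon^{-1}L^{-2}$ and $\nu\ge L^{34}$.* Take $m=\lceil L\nu/\theta\rceil$. Then $\nu\le m\le2L^{11}\varepsilon n$ and $\theta m\tau\le2L^9$, so the first three conditions hold.

Let $S_X=\{u:\|h_X(u,\cdot)\|^2\le2\sigma_X^2\}$, define $S_Y$ likewise, and put $S=S_X\times S_Y$. Each factor has probability at least $1/2$. On $S$,

$$m\theta^2\|h_z\|^2\le8L\nu\sigma^2=8L\kappa^4/\nu\le8/L .$$

Since $L_0^2(S)$ contains $L_0^2(S_X)\otimes L_0^2(S_Y)$, Proposition 1(iii) gives $\sum_{j>K}\mu_j^2\ge c/\nu^2$. Lemma A3 and (A15) again give $\beta(m,m)\le CL^{-K}+C\varepsilon^{20}$.

*Case 3: $x>\varepsilon^{-1}L^{-2}$ and $\nu<L^{34}$.* Take $m=\lceil L^{165}\rceil$, which satisfies the first three conditions, and put $r=L^{-36}$. Since $p,q\le L^{68}$, the probability in Proposition 1(iii) is at most $C/L$ for both $X$ and $Y$.

For small $c_2$, we have $|V_K|\le1$. The monotonicity of $\beta$ and (A13), applied on the whole space, give

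$$\beta(m,m)\le\beta(m,K)\le E\exp(-m\|V_K\|^2/8)\le\mathrm{pr}(\|V_K\|\le2\theta r^2)+e^{-L/2}.$$

Condition on the $Z_j'$, and write $\phi_j=h_X(X_j,\cdot)$ and $\chi_j=h_Y(Y_j,\cdot)$. The last event becomes

$$\Big\|\sum_{j\le K}\phi_j\otimes\chi_j-w\Big\|\le r^2$$

for a fixed $w$.

Let $d_j$ be the distance from $\chi_j$ to the span of $\chi_1,\dots,\chi_{j-1}$. If $d_j>r$, pair the second tensor factor with the $j$th Gram–Schmidt unit vector. This shows that, on the event, $\phi_j$ is within $r$ of a function determined by $w$, the $Y$ sample and $X_{j+1},\dots,X_K$. Given those variables, this has probability at most $C/L$.

Integrate over $X_1,\dots,X_K$ in that order, and then over $Y_K,\dots,Y_1$. Since $\mathrm{pr}(d_j\le r\mid Y_1,\dots,Y_{j-1})\le C/L$, the probability of the event is at most

$$E\prod_{j=1}^K\{I(d_j\le r)+C/L\}\le(2C/L)^K .$$

As $K$ is absolute and at least 40000, this is at most an absolute multiple of $\varepsilon^{20}$. This establishes (A16) and completes the proof. ∎

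### Proof of Corollary 1

The proof of Theorem 3(i) uses only that the statistic equals $\pi^2/9+O(1/n)+U+R$, where the $O(1/n)$ term is nonrandom and $R$ satisfies (3). For $W_n^*$, this follows from the case $s=5$ in the proof of Theorem 1.

Since $\hat S_2<\pi^2$, the event $T_n\le x$ is the event

$$W_n+x(\hat S_2-\pi^2/9)\le8\pi^2x/9 .$$

As in the proof of Theorem 1,

$$\hat S_2=(\pi^2/9)(1-1/n)^2(1-2/n)^2+n^{-5}\sum a^\circ_{klr}b^\circ_{ijr}.$$

The component of order $d$ of the last term has kernel bounded by $Cn^{-d}$ and variance at most $C\sigma n^{-d}$. So $W_n+x(\hat S_2-\pi^2/9)$ has the required form for $|x|\le x_0$, with constants that depend only on $x_0$. ∎
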